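# On the Finite-Sample Benefits of Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheikhi and Russo showed that the ratio between the mean squared errors of temporal difference (TD) learning and Monte Carlo estimation converges to an inverse trajectory pooling coefficient. Their limit describes datasets in which every state is seen many times. We prove a non-asymptotic bound for values and advantages at arbitrary states of an arbitrary finite terminating Markov reward process. Frequently visited states contribute their exact asymptotic variance. Noise at any other state is divided by the expected number of data trajectories that cross the path leading to it, at the cost of an optimal factor of two. Neither the remainder nor the required sample size depends on the number of states or on how rare they are. For advantages, we show that the published trajectory crossing time bound is false, and we prove a finite-sample replacement based on independent trajectories. At initial states, a loop-erased variant removes the horizon altogether.

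## 1 Introduction

A value function can be estimated from a batch of trajectories in two ways. Monte Carlo (MC) averages the returns that follow each state. Temporal difference learning (Sutton, 1988) asks that predictions at consecutive states agree, so data collected after one state can inform the value of another.

Cheikhi and Russo (2023), henceforth CR, quantified the resulting gain. Their Theorem 7.2 says that the ratio of the two mean squared errors at a state $s$ tends to a pooling coefficient $C(s)$. Their Theorem 8.4 asserts that TD's limiting error for a difference of two values is bounded by a crossing time in place of the horizon.

Both statements fix the process and let the dataset grow. With a rich state representation, however, most states appear once or never. Section 5 gives two processes with the same $C(s)$ such that, at a given sample size, TD realizes the whole gain on one and almost none on the other.

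**Our contributions.**

1. We prove a finite-sample strengthening of the pooling theorem (Theorem 6.2). It converges to the exact constant $C(s)$, and it remains informative when almost all states are unobserved. Cycles are allowed, the state need not be initial, and rewards need only finite variance.
2. We give an acyclic counterexample to Theorem 8.4 of CR (Proposition 7.1). We then prove a finite-sample bound that credits pooling and crossing together (Theorem 7.3). Its factor of two cannot be lowered.
3. For advantages between initial states, we prove a bound with no dependence on the horizon, valid from one trajectory per state onward (Theorem 7.6).

**On the scope of the results.** Our finite-sample results are upper bounds, and we do not claim that they are tight on every instance. Let $m$ be the expected number of trajectories through the target state. The first two theorems have a remainder of order $\text{horizon}/m^{4/3}$, whereas the error of MC is typically of order $\text{horizon}/m$.

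## 2 Related works

The closest work is CR, whose setting we adopt. Grünewälder and Obermayer (2011) showed that, in acyclic processes, batch TD is the Rao–Blackwellization of MC. That viewpoint is our starting point, but it does not measure the gain. Pan and Schölkopf (2026) show that phased TD has asymptotically no more variance than MC.

Pananjady and Wainwright (2021) and Khamaru et al. (2021) prove instance-dependent finite-sample bounds when every state can be sampled. Yin and Wang (2020) obtain the efficient variance plus lower-order terms from finite-horizon trajectories, also off-policy. They require the sample size to exceed the inverse of the smallest visitation probability. Our bounds are on-policy and have no such requirement.

Rosenthal (1997) observed that coupled Markov chains cannot always be glued together when they meet. Our counterexample uses a chain of Häggström (2001). Hirscher and Martinsson (2018) study this phenomenon by noting that two martingales on opposite sides of a level cannot meet. That idea also underlies our Lemma A.5.

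We use several other classical tools:

- Hoeffding's (1948) decomposition.
- The exchange of path segments at a common state (Karlin and McGregor, 1959; Diaconis and Freedman, 1980).
- Iterated maximal inequalities (Cairoli, 1970).
- Stacks of random transitions (Diaconis and Fulton, 1991; Wilson, 1996) and their least action principle (Fey, Levine and Peres, 2010).

## 3 Problem formulation

A Markov reward process (MRP) has a finite state space $\mathcal S$ and a terminal state $\emptyset$ that is reachable from every state. Given the past, the law of $(R_{t+1},S_{t+1})$ depends only on $S_t$. Rewards have finite variance. Write $T$ for the termination time and $\mathbb E_s$ for expectation from $S_0=s$. The value and the advantage are
$$V(s)=\mathbb E_s\sum_{t=1}^{T}R_t,\qquad \mathbb A(s,s')=V(s)-V(s').$$

The data are $n$ independent trajectories $\tau_1,\dots,\tau_n$ with a common initial distribution. For $B\subseteq\mathcal S$, let $q(B)$ be the probability that a data trajectory visits $B$. We assume $p_x=q(\{x\})>0$ for all $x$. Let $G(s,x)$ be the expected number of visits to $x$ starting from $s$. A data trajectory then visits $x$ on average $\bar G(x)=p_xG(x,x)$ times.

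Put $\delta_t=R_{t+1}+V(S_{t+1})-V(S_t)$, which is zero after termination, and $\sigma^2(x)=\mathbb E[\delta_t^2\mid S_t=x]$. Define
$$w(s)=\sum_xG(s,x)\sigma^2(x),\qquad T_*=\max_x\mathbb E_xT,\qquad \Theta=\sigma^2_{\max}T_*,$$
where $\sigma^2_{\max}=\max_x\sigma^2(x)$. The variance of the return from $s$ is $w(s)\le\Theta$.

We set $p_\emptyset=1$, $V(\emptyset)=0$ and $G(\emptyset,\cdot)=0$, so that a value is an advantage over $\emptyset$. Throughout, $c$ denotes a universal constant that may change from line to line.

## 4 Algorithms

### 4.1 Direct approach: first-visit Monte Carlo

The estimate $\hat V_{\rm MC}(s)$ averages the return after the first visit to $s$, over the trajectories that visit $s$.

### 4.2 Indirect approach: batch TD

Let $\Gamma$ be the multiset of observed transitions $(S_t,R_{t+1},S_{t+1})$. The *empirical walk* leaves each state along a uniformly chosen transition of $\Gamma$ out of that state. The estimate $\hat V_{\rm TD}$ is the value function of this walk. Equivalently, it solves the empirical Bellman equation.

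Neither method defines an estimate at an unvisited state. We therefore set
$$\mathrm{MSE}_{\rm TD}(s,s')=\mathbb E\Big[\big(\hat V_{\rm TD}(s)-\hat V_{\rm TD}(s')-\mathbb A(s,s')\big)^2\,\mathbf 1(s\text{ and }s'\text{ are visited})\Big].$$
We write $\mathrm{MSE}_{\rm TD}(s)=\mathrm{MSE}_{\rm TD}(s,\emptyset)$, and define $\mathrm{MSE}_{\rm MC}$ likewise.

For $D\subseteq\mathcal S$, let
$$\mathcal E_D(s,s')=\sum_{x\in D}\sigma^2(x)\frac{(G(s,x)-G(s',x))^2}{\bar G(x)}.$$
The central limit theorem of CR states that $\sqrt n$ times the TD error for $\mathbb A(s,s')$ converges in law to $\mathcal N(0,\mathcal E_{\mathcal S}(s,s'))$. By Fatou's lemma,
$$\liminf_{n\to\infty}\,n\,\mathrm{MSE}_{\rm TD}(s,s')\ge\mathcal E_{\mathcal S}(s,s').\tag{1}$$
We use (1) only for lower bounds.

## 5 Intuition: pooling along a path

Users arrive at one of $k$ equally likely landing pages. Each is then sent to one of $W$ disjoint corridors, chosen uniformly. A *corridor* is a deterministic chain of $L$ states with independent rewards of mean zero and variance one. All other rewards are zero.

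Every landing page has $C(s)=1/k$. Yet if $W\gg n^2$, then with high probability no two users share a corridor, and TD coincides with MC.

Now send all users through a common checkout page before the corridors. The coefficient is still $1/k$, and each corridor state is still seen at most once. But TD now averages all $n$ corridor returns at the checkout page, so it realizes the full gain.

Thus noise at a rare state can be averaged over all trajectories that touched *some earlier state of the path*. This suggests weighting step $t$ by the inverse of
$$q_t=q(\{S_0,\dots,S_t\}).$$

## 6 Value estimation and the finite-sample pooling coefficient

The coupling coefficient of CR is $C(s,x)=p_sG(s,x)/\bar G(x)\le1$. We keep it on a chosen set $D$ of states and use $q_t$ elsewhere.

**Definition 6.1 (Finite-sample pooling coefficient).** For $D\subseteq\mathcal S$ and $w(s)>0$,
$$C_D(s)=\frac1{w(s)}\,\mathbb E_s\sum_{t<T}\sigma^2(S_t)\Big[\mathbf 1(S_t\in D)\,C(s,S_t)+\mathbf 1(S_t\notin D)\,\frac{2p_s}{q_t}\Big].$$

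The coefficient $C(s)$ of CR is $C_{\mathcal S}(s)$.

**Theorem 6.2.** Suppose $w(s)>0$ and $m=np_s\ge\max(1,12\log T_*)$. For every $\varepsilon\in(0,1]$ and every $D\subseteq\{x\in\mathcal S:np_x\ge m^{1/3}\}$,
$$\frac{\mathrm{MSE}_{\rm TD}(s)}{\mathrm{MSE}_{\rm MC}(s)}\le(1+\varepsilon)\,C_D(s)+\frac{\Theta}{w(s)}\cdot\frac{c}{\varepsilon^3m^{1/3}}.$$

For large $n$ we may take $D=\mathcal S$. Together with (1) and $n\,\mathrm{MSE}_{\rm MC}(s)\to w(s)/p_s$, this recovers the limit $C(s)$. It also supplies the convergence of second moments, which a central limit theorem alone does not give.

The choice $D=\varnothing$ is always allowed. In the checkout example it gives $C_D(s)=2/k$, with $\Theta/w(s)\le3$. The guarantee is therefore uniform in both $W$ and $L$. The example without a checkout page shows that no such guarantee holds with $C(s)$ in place of $C_D(s)$.

## 7 Horizon truncation in advantage estimation

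**The best coupling does not control the error.** CR define $H(s,s')$ as the smallest expected time, over all couplings of trajectories from $s$ and $s'$, until some state has been visited by both. Their Theorem 8.4 asserts
$$\lim_n n\,\mathrm{MSE}_{\rm TD}(s,s')\le\frac{2\sigma_{\max}^2H(s,s')}{\min(p_s,p_{s'})}.\tag{2}$$

**Proposition 7.1.** For every $L$, there is an acyclic MRP of horizon $L+2$ in which the right side of (2) is at most $8$, while $\liminf_n n\,\mathrm{MSE}_{\rm TD}(s,s')\ge4L/81$.

The proof in CR splices two coupled trajectories at their crossing, and this can change their law. The part of their argument before the splice is valid, and it gives
$$\mathcal E_{\mathcal S}(s,s')\le\frac{\sigma^2_{\max}}{\min(p_s,p_{s'})}\sum_x|G(s,x)-G(s',x)|.\tag{3}$$

**Independent trajectories do control the error.**

**Definition 7.2 (Independent crossing time).** Let $(S_t)$ and $(S'_u)$ be independent trajectories from $s$ and $s'$. Let $\kappa$ be the first $t\ge0$ such that $S_t$ lies anywhere on the second trajectory, including $\emptyset$. Define
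$$H(s\to s')=\mathbb E\kappa,\qquad \mathcal H_D(s,s')=\mathbb E\sum_{t<\kappa}\mathbf 1(S_t\notin D)\,\frac{\sigma^2(S_t)}{q_t}.$$

**Theorem 7.3.** Let $s,s'\in\mathcal S\cup\{\emptyset\}$, and suppose $m=n\min(p_s,p_{s'})\ge\max(1,12\log T_*)$. For every $\varepsilon\in(0,1]$ and every $D\subseteq\{x\in\mathcal S:np_x\ge m^{1/3}\}$,
$$\mathrm{MSE}_{\rm TD}(s,s')\le\frac{1+\varepsilon}{n}\Big[\mathcal E_D(s,s')+2\mathcal H_D(s,s')+2\mathcal H_D(s',s)\Big]+\frac{c\,\Theta}{\varepsilon^3m^{4/3}}.$$

Taking $D=\varnothing$ and using $q_t\ge p_{S_0}$ gives a finite-sample replacement for (2):
$$\mathrm{MSE}_{\rm TD}(s,s')\le2(1+\varepsilon)\sigma^2_{\max}\left(\frac{H(s\to s')}{np_s}+\frac{H(s'\to s)}{np_{s'}}\right)+\frac{c\,\Theta}{\varepsilon^3m^{4/3}}.$$
The full theorem also credits pooling that occurs before the crossing, which CR note is missing from (2).

**Proposition 7.4.** The factor $2$ in Theorem 7.3 cannot be lowered, whether or not $s'=\emptyset$. Moreover, for every $L$ there is an MRP in which $\mathcal H_\varnothing(s,s')+\mathcal H_\varnothing(s',s)<2$ while the right side of (3) equals $2L$.

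So Theorem 7.3 does not follow from (3), even in the limit.

**At initial states the horizon disappears entirely.** Give each state an infinite *stack* of independent draws of a reward and a next state. A walk leaves a state by using the first unused entry of its stack.

**Definition 7.5.** Let $N_m(x)$ be the number of entries at $x$ used by $m$ successive walks from $s$. Let $N'_m(x)$ be the same count for $m$ walks from $s'$, run from the top of the same stacks. Define
$$\mathcal K_m=\frac1m\sum_x\sigma^2(x)\,\mathbb E|N_m(x)-N'_m(x)|.$$
Define $H^\circ(s\to s')$ like $H(s\to s')$, with the second trajectory replaced by its loop erasure.

**Theorem 7.6.** Condition on the initial states of the data. Suppose that at least $m\ge1$ trajectories start at $s$, and at least $m$ start at $s'\ne s$. Then
$$\mathrm{MSE}_{\rm TD}(s,s')\le\frac{2\mathcal K_m}{m}\le\frac{2\sigma^2_{\max}}{m}\big(H^\circ(s\to s')+H^\circ(s'\to s)\big).$$
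Moreover, $\mathcal K_m\to\sum_x\sigma^2(x)|G(s,x)-G(s',x)|$ as $m\to\infty$.

In an acyclic MRP, loop erasure has no effect and both factors of $2$ can be dropped. The resulting bound is an equality when $n=2$ and $\sigma^2$ is constant.

The limit of $\mathcal K_m$ makes this theorem a finite-sample counterpart of (3). Appendix A.7 shows that the theorem fails without loop erasure.

## 8 Open questions

The remainder in Theorem 7.3 falls below $\sigma^2_{\max}H/m$ once $m$ is of order $(T_*/H)^3$. We do not know whether the exponent $4/3$ can be improved, or whether a sample size logarithmic in $T_*$ suffices. It is also open what should replace $q_t$ under function approximation, where trajectories can share information without sharing states.

## A Proofs

We first replace the TD error by a conditional expectation given $\Gamma$. This quantity is unchanged when two trajectories exchange tails. As a result, the influence of a transition depends only weakly on the history before a crossing. We exploit this separately on $D$ and on its complement.

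We write $\|\cdot\|$ for the $L^2$ norm. We use the bound $\mathbb E_xT^k\le k!\,T_*^k$, which follows from $T^k\le k!\sum_{t_1\le\dots\le t_k<T}1$ and the Markov property.

### A.1 Reduction to a conditional expectation

Consider a finite directed multigraph with distinguishable edges, some terminal vertices with no outgoing edges, and starting vertices $x_1,\dots,x_k$. A *routing* is a partition of the edges into walks $w_1,\dots,w_k$, where $w_i$ runs from $x_i$ to a terminal vertex.

**Lemma A.1.** Suppose a routing exists, and choose one uniformly. The probability that $w_1$ contains an edge $f$ equals the expected number of uses of $f$ by the walk from $x_1$ that picks outgoing edges uniformly.

*Proof.* Let $f$ and $g$ leave the same vertex. If they lie on different walks, exchange the tails that begin with them. This is a bijection between the events $\{f\in w_1,g\notin w_1\}$ and $\{g\in w_1,f\notin w_1\}$. So $\mathbb P(f\in w_1)$ depends only on the vertex that $f$ leaves.

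Let $\hat P$ be the transition matrix of the uniform walk. The expected number $U(x)$ of departures of $w_1$ from $x$ therefore satisfies
$$U(x)=\mathbf 1(x=x_1)+\sum_yU(y)\hat P(y,x).$$
The uniform walk terminates because a routing exists. Hence the unique solution is its expected number of visits. ∎

Label the $\ell$ observed transitions in uniformly random order, which gives a list $e$. Let $Q(x,dr,y)$ be the transition and reward kernel, with counting measure in $x$. Given the initial states,

> (R) the pair consisting of $e$ and the observed routing has density $1/\ell!$ with respect to $Q^{\otimes\ell}$ times counting measure on routings.

In particular, the observed routing is uniform given $e$ and the initial states. By telescoping, $\hat V_{\rm TD}(s)-V(s)$ is the expected sum of $\delta$ along the empirical walk from $s$. So if the initial states are fixed and $\tau_i$ starts at $s$, Lemma A.1 gives
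$$\hat V_{\rm TD}(s)-V(s)=\mathbb E\Big[\sum_t\delta_t(\tau_i)\,\Big|\,\Gamma\Big].\tag{4}$$

General states require a correction. Let $Y_s$ be the sum, over all data trajectories, of the $\delta_t$ from the first visit to $s$ onward.

**Lemma A.2.** If $np_s\ge m\ge\max(1,12\log T_*)$, then
$$\Big\|(\hat V_{\rm TD}(s)-V(s))\mathbf 1(s\text{ visited})-\frac{\mathbb E[Y_s\mid\Gamma]}{np_s}\Big\|\le\frac{c\sqrt\Theta}{m}.$$

*Proof.* The case $s=\emptyset$ is trivial. Let $K$ be the number of trajectories that visit $s$, and put $\lambda=np_s$. Read $Y_s/K$ as zero when $K=0$.

*Step 1: replacing $K$ by its mean.* We use $1/K\le2/(K+1)$ for $K\ge1$, and the binomial bound $\mathbb E[1/(K+1)]\le1/\lambda$. They give
$$\Big\|\frac{Y_s}K-\frac{Y_s}\lambda\Big\|^2\le\frac{2w(s)}{\lambda^2}\,\mathbb E\frac{(K-\lambda)^2}{K+1}\le\frac{2w(s)}{\lambda^2}\Big(\frac{(\lambda+1)^2}{\lambda}-(\lambda+1)\Big)\le\frac{4\Theta}{m^2}.$$
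It remains to bound
$$\rho=(\hat V_{\rm TD}(s)-V(s))\mathbf 1(K\ge1)-\mathbb E[Y_s/K\mid\Gamma].$$

*Step 2: a formula for $\rho$.* Fix the initial states and a list $e$ that has a routing and has $N\ge1$ edges out of $s$. Split $s$ into a source carrying its outgoing edges and a terminal vertex receiving its incoming edges. A *split routing* consists of $N$ unordered walks from this source, together with one walk for each data trajectory that does not start at $s$.

Let $k$ be the number of source walks that end at $\emptyset$, and let $Y$ be the sum of $\delta$ over all source walks. Write $\mathbb E_*$ for the uniform average over split routings.

By Lemma A.1, $\mathbb E_*k/N$ is the probability that the empirical walk from $s$ never returns to $s$. Likewise, $\mathbb E_*Y/N$ is its expected sum of $\delta$ until return or termination. Hence
$$\hat V_{\rm TD}(s)-V(s)=\mathbb E_*Y/\mathbb E_*k.$$

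A split routing with $k\ge1$ has $k$ initial segments that reach $s$ (possibly of length zero), $k$ final segments, and $N-k$ loops. To reassemble it, match initial segments with final segments and arrange the loops in $k$ ordered lists. The number of ways is
$$k!\,\frac{(N-1)!}{(k-1)!}=k\,(N-1)!.$$
Each resulting routing has $K=k$ and $Y_s=Y$. No reassembly exists when $k=0$. Therefore
$$\mathbb E[Y_s/K\mid\Gamma]=\frac{\mathbb E_*[Y;k\ge1]}{\mathbb E_*k},\qquad\rho=\frac{\mathbb E_*[Y;k=0]}{\mathbb E_*k}.$$

*Step 3: $1/\mathbb E_*k$ is at most the length of any directed path in $e$ from $s$ to $\emptyset$.* Let $\phi(x)$ be the expected number of uses of a given edge out of $x$ by the empirical walk from $s$, and put $\phi(\emptyset)=0$. Then $\phi(s)=1/\mathbb E_*k$.

Take an edge $x\to y$ with $\phi(x)>\phi(y)$, and consider the set $\{z:\phi(z)>\phi(y)\}$. At least as many edges leave this set as enter it, because a routing exists. Each leaving edge carries expected flow greater than $\phi(y)$, and each entering edge carries at most $\phi(y)$. The net outflow is at most one. Thus $\phi(x)-\phi(y)\le1$. Summing along the path proves the claim.

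*Step 4: integration.* If $e$ has $b$ split routings, then it has $(N-1)!\,b\,\mathbb E_*k$ routings. By Jensen's inequality, this number times $\rho^2$ is at most
$$N!\sum_{\text{split routings with }k=0}\frac{Y^2}{\mathbb E_*k}.$$
A split routing with $k=0$, together with one of the $N!$ orderings of its loops, is a partition of $e$ into $n$ trajectories that avoid $s$ and one closed walk from $s$.

Integrate using (R) and remove the labels. The $n$ trajectories then have the law of the data. The closed walk is an initial segment $S_0,\dots,S_t$ of an independent trajectory from $s$, summed over all $t\ge1$ with $S_t=s$.

Only lists that have a routing contribute, so the closed walk meets a data trajectory. Take the first such trajectory, and let $J$ be its remaining length after its first meeting. Put $J=0$ if there is none. Step 3 gives $1/\mathbb E_*k\le t+J$. Hence
$$\mathbb E\rho^2\le\sum_{t\ge1}\mathbb E\Big[\mathbf 1(S_t=s)\Big(\sum_{j<t}\delta_j\Big)^2(t+J)\,\mathbf 1(\text{the data avoid }s)\Big].$$

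Given the closed walk, the strong Markov property gives $\mathbb EJ^2\le2T_*^2$. The data avoid $s$ with probability at most $e^{-m}$. By Cauchy–Schwarz,
$$\mathbb E\rho^2\le e^{-m/2}\,\mathbb E_s\Big[(T+2T_*)\,T^2\sum_j\delta_j^2\Big].$$
For $a\in\{2,3\}$, conditioning on the first $j+1$ steps gives
$$\mathbb E_s\Big[T^a\sum_j\delta_j^2\Big]\le c\,\sigma^2_{\max}\sum_j\mathbb P_s(T>j)\big((j+1)^a+T_*^a\big)\le c\,\Theta\,T_*^a.$$
Since $T_*^3\le e^{m/4}$, we conclude that $\mathbb E\rho^2\le c\,\Theta e^{-m/4}\le c\,\Theta/m^2$. ∎

### A.2 The exchange identity

We now work under the hypotheses of Theorem 7.3. Write $p=p_s$ and $p'=p_{s'}$, and assume $n\ge2$. Define
$$F=\mathbb E\Big[\frac{Y_s}{np}-\frac{Y_{s'}}{np'}\,\Big|\,\Gamma\Big],\qquad v=\mathbb EF^2.$$
The variable $F$ is centered and symmetric in the trajectories. Its first two Hoeffding components are
$$A(\tau_1)=\mathbb E[F\mid\tau_1],\qquad B(\tau_1,\tau_2)=\mathbb E[F\mid\tau_1,\tau_2]-A(\tau_1)-A(\tau_2).$$
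Orthogonality gives $n\,\mathbb EA^2+\binom n2\mathbb EB^2\le v$. So $\mathbb EA^2\le v/n$ and $\mathbb EB^2\le4v/n^2$.

A *prefix* is an initial segment of a trajectory, rewards included. Let $\omega$ be a prefix ending at $x$, and let $\delta$ belong to the step of $\tau_1$ that follows it. Define $\alpha$ and $\beta$ by
$$\sigma^2(x)\,\alpha(\omega)=\mathbb E[A(\tau_1)\,\delta\mid\tau_1\text{ begins with }\omega],$$
$$\beta(\omega,\omega')=\mathbb E[B(\tau_1,\tau_2)\,\delta\mid\tau_1,\tau_2\text{ begin with }\omega,\omega'].$$
Take $\alpha(\omega)=0$ if $\sigma^2(x)=0$.

By Cauchy–Schwarz, $\sigma^2(x)\alpha(\omega)^2$ is at most the conditional variance of the next increment of the Doob martingale of $A$. Summing over the prefixes $\omega_t$ of a data trajectory gives
$$\mathbb E\sum_t\sigma^2(S_t)\,\alpha(\omega_t)^2\le v/n.\tag{5}$$

**Lemma A.3.** Let $\omega$ and $\omega'$ end at the same state, and let $\xi$ be a path from that state to $x$. Then, almost everywhere,
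$$\sigma^2(x)\big(\alpha(\omega\xi)-\alpha(\omega'\xi)\big)=\beta(\omega'\xi,\omega)-\beta(\omega\xi,\omega').$$

*Proof.* Let $\zeta$ and $\zeta'$ be independent complete trajectories from the common state. The function $\mathbb E[F\mid\tau_1,\tau_2]$ depends only on the combined multiset of transitions of $\tau_1$ and $\tau_2$. Hence
$$A(\omega\zeta)+A(\omega'\zeta')+B(\omega\zeta,\omega'\zeta')=A(\omega'\zeta)+A(\omega\zeta')+B(\omega'\zeta,\omega\zeta').$$
Condition on $\zeta$ beginning with $\xi$. Multiply by the next $\delta$ of $\zeta$ and take expectations. The two terms that involve only $\zeta'$ vanish, and the others give the identity. ∎

**Auxiliary trajectories.** Let $\tau,\tau^0,\tau^1,\tau^2,\dots$ be independent, with the following laws.

- $\tau$ is a data trajectory conditioned to visit $s$. Its clock starts at the first such visit.
- $\tau^0$ is defined in the same way for $s'$.
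- For $i\ge1$, $\tau^i$ is an unconditioned data trajectory.

Write $S_t$ and $S^i_u$ for their states. Write $\omega_t$ and $\omega^i_u$ for their prefixes, *including any part before time zero*. Put $B_i=B(\tau,\tau^i)$. The two conditionings have densities at most $1/p$ and $1/p'$, so
$$\mathbb EB_0^2\le\frac{4v}{m^2},\qquad\mathbb EB_i^2\le\frac{4v}{n^2p}\le\frac{4vp}{m^2}\quad(i\ge1).\tag{6}$$

Finally, $v=\mathbb E[F\cdot(Y_s/(np)-Y_{s'}/(np'))]$. Expanding $Y_s$ and $Y_{s'}$ over trajectories and steps gives
$$v=\mathbb E\sum_t\sigma^2(S_t)\,\alpha(\omega_t)-\mathbb E\sum_u\sigma^2(S^0_u)\,\alpha(\omega^0_u).\tag{7}$$

### A.3 Frequently visited states

Let $\bar\alpha(x)=\bar G(x)^{-1}\,\mathbb E\sum_u\mathbf 1(S^1_u=x)\,\alpha(\omega^1_u)$.

**Lemma A.4.** We have
$$\Big|\mathbb E\sum_t\mathbf 1(S_t\in D)\,\sigma^2(S_t)\big(\alpha(\omega_t)-\bar\alpha(S_t)\big)\Big|\le\frac{6\sqrt{\Theta v}}{m^{2/3}}.$$
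The same bound holds for $\tau^0$.

*Proof.* Apply Lemma A.3 to $\omega_t$ and $\omega_u^1$, with $\xi$ of length zero. Multiply by $\mathbf 1(S_t=S^1_u=x)/\bar G(x)$, sum over $t$, $u$ and $x\in D$, and take expectations.

Let $N$ and $N^1$ count the visits of $\tau$ and $\tau^1$ from time zero. The quantity to be bounded then equals $\mathbb E[B_1(M^1-M)]$, where
$$M^1=\sum_{u:\,S^1_u\in D}\delta^1_u\,\frac{N(S^1_u)}{\bar G(S^1_u)},\qquad M=\sum_{t:\,S_t\in D}\delta_t\,\frac{N^1(S_t)}{\bar G(S_t)}.$$
Each is a sum of martingale differences given the other trajectory.

A visit count is geometric once it is positive. So $\mathbb EN(x)^2\le2G(s,x)G(x,x)$ and $\mathbb EN^1(x)^2\le2\bar G(x)G(x,x)$. It follows that both $\|M\|^2$ and $\|M^1\|^2$ are at most
$$2\sum_{x\in D}\frac{\sigma^2(x)G(s,x)}{p_x}\le\frac{2\Theta n}{m^{1/3}}.$$
By (6), $\|B_1\|^2\le4v/(nm)$. Cauchy–Schwarz finishes the proof. ∎

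### A.4 The remaining states

Put $\tilde\sigma^2(x)=\sigma^2(x)\mathbf 1(x\notin D)$. Define a measure $\nu$ on $\mathbb R$ by
$$\nu(\psi)=\mathbb E\sum_t\tilde\sigma^2(S_t)\,\psi(\alpha(\omega_t)).$$
Define $\nu'$ and $\bar\nu$ in the same way from $\tau^0$ and $\tau^1$. All three measures have mass at most $\Theta$, and $p\nu\le\bar\nu$.

Let $\kappa_k$ be the first $t\ge0$ such that $S_t\in\{S^i_u:0\le i\le k,\ u\ge0\}$. The measure
$$\chi(\psi)=\mathbb E\sum_{t<\kappa_0}\frac{\tilde\sigma^2(S_t)\,\psi(\alpha(\omega_t))}{q_t}$$
has total mass $\mathcal H_D(s,s')$.

**Lemma A.5.** Let $\psi\ge0$ be bounded and $\ell$-Lipschitz, and let $\varepsilon\in(0,1]$. Then
$$\big(\nu(\psi)-\nu'(\psi)\big)_+^2\le2(1+\varepsilon)\,\bar\nu(\psi)\,\big(\chi(\psi)+\ell\Delta\big),\qquad\Delta=\frac{23\,n\sqrt{\Theta v}}{\varepsilon^{3/2}m^2}.$$

*Proof.* Write $a=\nu(\psi)$, $b=\nu'(\psi)$ and $\mu=\bar\nu(\psi)$. We may assume $a>b$, so that $\mu\ge pa>0$. Put
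$$X_t=\tilde\sigma^2(S_t)\,\psi(\alpha(\omega_t)),\qquad U_t=\mathbb E\Big[\sum_{j\ge t}X_j\,\Big|\,\omega_t\Big].$$
Define $U^i_u$ from $\tau^i$ in the same way. These processes are nonnegative supermartingales. Their initial means are $a$ for $\tau$, $b$ for $\tau^0$, and $\mu$ for the others.

*Step 1: the supermartingales nearly agree at a crossing.* Define
$$W_i=\sum_t\sup_u\beta(\omega_t,\omega^i_u)^2,\qquad J_i=\Big(T_*\sup_t\mathbb E[W_i\mid\omega_t,\tau^i]\Big)^{1/2}.$$
Define $J'_i$ in the same way, with the roles of $\tau$ and $\tau^i$ exchanged.

On $\{S_t=S^i_u\}$ the two futures have the same law. Lemma A.3 and the Lipschitz bound therefore give
$$|U_t-U^i_u|\le\ell\,\mathbb E\Big[\sum_{j\ge t}|\beta(\omega_j,\omega^i_u)|\,\Big|\,\omega_t,\tau^i\Big]+\ell\,\mathbb E\Big[\sum_{j\ge u}|\beta(\omega^i_j,\omega_t)|\,\Big|\,\omega^i_u,\tau\Big].$$
In each sum, the conditional expected number of nonzero terms is at most $T_*$. By Cauchy–Schwarz, $|U_t-U^i_u|\le\ell(J_i+J_i')$. Consequently
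$$U_{\kappa_k}\le M_k+\ell I_k,\qquad M_k=\max_{i\le k}\sup_uU^i_u,\quad I_k=\max_{i\le k}(J_i+J'_i).\tag{8}$$

*Step 2: the size of $I_k$.* For fixed $t$, the sequence $\beta(\omega_t,\omega^i_u)$ is a martingale in $u$, closed by $\mathbb E[B_i\delta_t\mid\omega_t,\tau^i]$. Doob's $L^2$ inequality and the argument used for (5) give
$$\mathbb EW_i\le4\sum_t\big\|\mathbb E[B_i\delta_t\mid\omega_t,\tau^i]\big\|^2\le4\sigma^2_{\max}\,\mathbb EB_i^2.$$
Doob's weak $L^1$ inequality in $t$ then gives $\mathbb P(J_i>z)\le4\Theta\,\mathbb EB_i^2/z^2$. The same holds for $J'_i$.

Now take a union bound over $i$ and use $\int_0^\infty\min(1,y/z^2)\,dz=2\sqrt y$. With (6), this gives
$$\mathbb EI_k\le8\Big(\Theta\sum_{i=0}^k\mathbb EB_i^2\Big)^{1/2}\le\frac{16\sqrt{\Theta v(1+kp)}}{m}.$$
Let $r=1-\varepsilon p$. Jensen's inequality for the geometric law, together with $1/p\le n/m$, yields
$$\sum_{k\ge0}r^k\,\mathbb EI_k\le\frac{16\sqrt{\Theta v}}{m}\cdot\frac{\sqrt{1+1/\varepsilon}}{\varepsilon p}\le\Delta.\tag{9}$$

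*Step 3: comparing levels.* Given $\tau^0,\dots,\tau^k$, the time $\kappa_k$ is a stopping time for $\tau$. So
$$a=\mathbb E\Big[\sum_{t<\kappa_k}X_t+U_{\kappa_k}\,\Big|\,\tau^0,\dots,\tau^k\Big].$$
Insert (8), subtract $M_k$, and take positive parts and then expectations. We obtain
$$\mathbb E(a-M_k)_+\le\mathbb E\sum_{t<\kappa_k}X_t+\ell\,\mathbb EI_k.\tag{10}$$
On the other hand, independence and the maximal inequality for nonnegative supermartingales give
$$\mathbb E(a-M_k)_+=\int_0^a\mathbb P(M_k\le z)\,dz\ge\int_b^a\Big(1-\frac bz\Big)\Big(1-\frac\mu z\Big)_+^k\,dz,$$
where the last factor is $1$ when $k=0$.

Multiply (10) by $r^k$ and sum over $k\ge0$. For $z\le a$ we have $p\le\mu/z$, and therefore
$$\sum_kr^k\Big(1-\frac\mu z\Big)_+^k\ge\frac1{\varepsilon p+\mu/z}\ge\frac{z}{(1+\varepsilon)\mu}.$$
So the left sides of (10) sum to at least $(a-b)^2/(2(1+\varepsilon)\mu)$.

For the right sides, note that $\mathbb P(\kappa_k>t\mid\tau,\tau^0)=\mathbf 1(t<\kappa_0)(1-q_t)^k$. With (9), they sum to at most $\chi(\psi)+\ell\Delta$. ∎

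### A.5 Proofs of Theorems 7.3 and 6.2

*Proof of Theorem 7.3.* If $\Theta=0$, all errors vanish. Otherwise, it suffices to treat $\varepsilon\le1/28$ and obtain the factor $1+c\varepsilon$, since we can then rescale $\varepsilon$. Put
$$v_0=\frac{\Theta}{\varepsilon^3m^{4/3}},\qquad\Sigma=\mathcal E_D(s,s')+2\mathcal H_D(s,s')+2\mathcal H_D(s',s).$$
We claim that
$$v\le(1+c\varepsilon)\,\Sigma/n+c\,v_0.\tag{11}$$
We may assume $v>v_0$. Jensen's inequality gives $v\le4\Theta/m$, so this assumption forces $n\ge2$.

*Contribution of $D$.* By Lemma A.4, the states in $D$ contribute to (7) at most
$$\sum_{x\in D}\sigma^2(x)\,\bar\alpha(x)\big(G(s,x)-G(s',x)\big)+12\,\varepsilon^{3/2}\sqrt{v_0v}.$$
Put $Z_D=\sum_{x\in D}\sigma^2(x)\bar G(x)\bar\alpha(x)^2$. By Cauchy–Schwarz, this contribution is at most
$$\sqrt{Z_D\,\mathcal E_D(s,s')}+12\,\varepsilon v.\tag{12}$$

*Contribution of the other states.* This contribution equals
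$$\int z_+\,d(\nu-\nu')+\int z_-\,d(\nu'-\nu).$$
Let $\theta=\varepsilon v/\Theta$ and $z_i=\theta(1+\varepsilon)^i$ for $i\ge0$. For $i\ge1$, let $\psi_i$ be the piecewise linear hat function with support $[z_{i-1},z_{i+1}]$ and $\psi_i(z_i)=1$. Its Lipschitz constant is $\ell_i=1/(\varepsilon z_{i-1})$. For every real $z$,
$$\sum_i\psi_i(z)\le1,\qquad0\le z_+-\sum_iz_i\psi_i(z)\le\theta,\qquad\sum_iz_i^2\psi_i(z)\le(1+\varepsilon)^2z_+^2.$$
Moreover,
$$\Delta\sum_i\ell_i\le\frac{2\Delta}{\varepsilon^2\theta}=\frac{46\,n\,v_0^{3/2}}{\sqrt v}\le46\,n\,v_0.$$

Put $Z_\pm=\int z_\pm^2\,d\bar\nu$. Apply Lemma A.5 to each $\psi_i$, and then apply Cauchy–Schwarz in $i$:
$$\begin{aligned}\int z_+\,d(\nu-\nu')&\le\theta\Theta+\sum_iz_i\big(\nu(\psi_i)-\nu'(\psi_i)\big)_+\\&\le\varepsilon v+\sqrt{2(1+\varepsilon)^3Z_+\big(\mathcal H_D(s,s')+46\,n\,v_0\big)}.\end{aligned}\tag{13}$$
Exchanging $s$ and $s'$ changes the sign of $\alpha$. So the same bound holds for $\int z_-\,d(\nu'-\nu)$, with $Z_-$ and $\mathcal H_D(s',s)$.

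*Combining the contributions.* By (5) and Jensen's inequality, $Z_D+Z_++Z_-\le v/n$. Add (12), (13) and the counterpart of (13), and apply Cauchy–Schwarz once more:
$$(1-14\varepsilon)\,v\le\sqrt{(1+\varepsilon)^3\,\frac vn\,\big(\Sigma+184\,n\,v_0\big)}.$$
This proves (11).

Finally, Lemma A.2 applied at $s$ and at $s'$ gives $\sqrt{\mathrm{MSE}_{\rm TD}(s,s')}\le\sqrt v+c\sqrt\Theta/m$. Therefore
$$\mathrm{MSE}_{\rm TD}(s,s')\le(1+\varepsilon)\,v+\frac{c\,\Theta}{\varepsilon m^2}.$$
The last term is at most $c\,v_0$, and the theorem follows from (11). ∎

*Proof of Theorem 6.2.* Take $s'=\emptyset$ in Theorem 7.3. Then $\kappa=T$ and $\mathcal H_D(\emptyset,s)=0$, so $\Sigma=w(s)C_D(s)/p_s$. By Cauchy–Schwarz,
$$\mathrm{MSE}_{\rm MC}(s)=w(s)\,\mathbb E[1/K;K\ge1]\ge\frac{w(s)(1-e^{-m})^2}{m}.$$
Divide the two bounds. The factor $(1-e^{-m})^{-2}\le1+ce^{-m}$ is absorbed into the remainder, because $C_D(s)\le2$ and $\Theta\ge w(s)$. ∎

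### A.6 Proof of Theorem 7.6

*Least action.* For a vector $u$ of nonnegative integers, consider the first $u(y)$ entries of each stack $y$. Let $\mathrm{in}_u(x)$ be the number of these entries that point to $x$. Suppose that, for every $x\in\mathcal S$, exactly $u(x)-\mathrm{in}_u(x)$ walks start at $x$.

Then these walks, run in any order, use at most $u(x)$ entries at each $x$. Indeed, consider the first request for an entry beyond $u$, made at some state $x$. It requires $u(x)+1$ visits to $x$. But the starts and the entries used so far provide at most $u(x)$ visits.

The usage vector of a completed run satisfies the hypothesis. Hence the set of entries used does not depend on the order of the walks.

*The first inequality.* Generate the data from the stacks. Every fixed order of the $n$ walks produces independent trajectories with the correct law, and all orders produce the same $\Gamma$.

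Apply (4) to an order that begins with $m$ walks from $s$. Apply it again to an order that begins with $m$ walks from $s'$. Subtracting gives
$$\hat V_{\rm TD}(s)-\hat V_{\rm TD}(s')-\mathbb A(s,s')=\frac1m\,\mathbb E[X-X'\mid\Gamma].$$
Here $X$ is the sum of $\delta$ over the entries counted by $N_m$ but not by $N'_m$, and $X'$ is the reverse.

Reveal the run from $s'$ first, and then replay the stacks from the top starting at $s$. Each newly revealed entry is a fresh draw. So $X$ is a sum of martingale differences, and
$$\mathbb EX^2=\sum_x\sigma^2(x)\,\mathbb E\big(N_m(x)-N'_m(x)\big)_+.$$
The symmetric formula holds for $X'$. Thus $\mathbb E(X-X')^2\le2m\mathcal K_m$, and Jensen's inequality gives the first bound. The limit of $\mathcal K_m$ follows from the $L^1$ law of large numbers for $N_m/m$ and $N_m'/m$.

*The second inequality.* Move the $m$ starting points from $s'$ to $s$ one at a time. At each move, run the $m-1$ unchanged walks first. The unused parts of the stacks are again independent draws, so the change in usage has the law of $N_1-N_1'$. The triangle inequality gives $\mathcal K_m\le\mathcal K_1$.

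Now run one walk from $s'$. Its loop erasure is $y_0=s',y_1,\dots,\emptyset$, where $y_{i+1}$ is the state that follows the last visit to $y_i$. Next run a walk from $s$ on the unused entries until it hits this path, say at $y_j$. Let $W$ be the usage vector of this second walk. Then $\mathbb E\sum_xW(x)=H^\circ(s\to s')$, and $W$ vanishes on the path.

Put
$$u=N'_1+W-\mathbf 1_{\{y_0,\dots,y_{j-1}\}}.$$
The entries removed by the last term form the path from $s'$ to $y_j$. Hence $u(x)-\mathrm{in}_u(x)=\mathbf 1(x=s)$. Least action gives $N_1\le u\le N'_1+W$, and so
$$\mathbb E\sum_x\big(N_1(x)-N_1'(x)\big)_+\le H^\circ(s\to s').$$
Adding the symmetric bound proves the second inequality.

*The acyclic case.* Reveal the stacks in topological order. The counts $N_m(x)$ and $N'_m(x)$ are known before stack $x$ is revealed. The contributions of different stacks are therefore orthogonal, and $\mathbb E(X-X')^2=m\mathcal K_m$.

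If $n=2$, the TD error is the difference between the two sums of $\delta$ before the first common state. These terms are orthogonal by the same order of revelation. For constant $\sigma^2$, the mean squared error is thus $\sigma^2\big(H(s\to s')+H(s'\to s)\big)$. ∎

### A.7 Counterexample and tightness of the bounds

Unless stated otherwise, rewards in this section are independent with mean zero and variance one.

*Proof of Proposition 7.1.* Start at $s$ or $s'$ with probability $1/2$ each. The next two layers are $\{a_1,b_1\}$ and $\{a_2,b_2\}$. The transitions
$$s\to a_1,\qquad s'\to b_1,\qquad a_1\to a_2,\qquad b_1\to b_2$$
each have probability $2/3$. The remaining probability goes to the other state of the next layer. The states $a_2$ and $b_2$ begin two disjoint corridors of length $L$.

Name a trajectory by its letters in the two layers, and couple the trajectories as follows.

| From $s$ | $aa$ | $aa$ | $ab$ | $ab$ | $bb$ | $ba$ |
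|---|---|---|---|---|---|---|
| From $s'$ | $aa$ | $ba$ | $ab$ | $bb$ | $bb$ | $bb$ |
| Probability | $2/9$ | $2/9$ | $1/9$ | $1/9$ | $2/9$ | $1/9$ |

Both marginals are correct, and every pair shares a state by time two. So $H(s,s')\le2$, and the right side of (2) is at most $8$.

Each of the $2L$ corridor states has $|G(s,x)-G(s',x)|=1/9$ and $\bar G(x)=1/2$. Hence $\mathcal E_{\mathcal S}(s,s')\ge4L/81$, and (1) completes the proof. ∎

*Proof of Proposition 7.4.* Consider simple random walk on $\{1,\dots,\Lambda\}$, terminated at $0$. An upward step from $\Lambda$ stays at $\Lambda$. Then $G(y,x)=2\min(x,y)$, and the expected passage time from $j$ to $j-1$ is $2(\Lambda-j+1)$.

First let the data start at $1$, and take $s'\in\{\emptyset,1\}$. By gambler's ruin, $1/q_t=\min_{j\le t}S_j$. Therefore
$$\mathcal H_\varnothing(s,s')\le\Lambda s(s+1),\qquad\mathcal H_\varnothing(s',s)=0,\qquad\mathcal E_{\mathcal S}(s,s')\ge2(s-1)^2(\Lambda-s).$$
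Let $n$, then $\Lambda$, then $s$ tend to infinity. By (1), the factor $2$ cannot be lowered.

Next take $\Lambda=2L$, $s=L+1$ and $s'=L$, and let the data start at $s$. Then $p_s=p_{s'}=1$, $q_t=1$ and $\mathcal H_\varnothing(s',s)=0$. A walk from $s'$ misses $s$ with probability $1/(L+1)$, so $\mathcal H_\varnothing(s,s')=2L/(L+1)<2$. On the other hand, $\sum_x|G(s,x)-G(s',x)|=2L$. ∎

*Loop erasure is needed in Theorem 7.6.* Let $L\ge2$ and $\eta=1/L$. Each of $s$ and $s'$ moves to the other with probability $1-\eta$. Otherwise it enters its own corridor of length $L$. Only the corridors carry rewards. Then
$$H(s\to s')=H(s'\to s)=\eta(1+\eta L)=2/L.$$

Take one trajectory from each state. With probability $(2k+1)\eta^2(1-\eta)^{2k}$, the data contain $k$ moves in each direction and use both corridors. On this event, the TD error is the difference between the two corridor returns divided by $2k+1$. Hence
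$$\mathrm{MSE}_{\rm TD}(s,s')\ge2L\eta^2\sum_{k\ge0}\frac{(1-\eta)^{2k}}{2k+1}\ge\frac{\log L}{L}.$$
For large $L$, this exceeds any fixed multiple of $H(s\to s')+H(s'\to s)$. ∎
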